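# RELATING HOMOGENEOUS CONES AND POSITIVE DEFINITE CONES VIA RESCALING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chua deduced from Vinberg's theory of $T$-algebras that every pointed homogeneous convex cone in $\mathbb{R}^n$ is isomorphic to a slice of a cone of positive definite matrices of order at most $n$. We prove this directly from the definition, with no algebraic structure theory. Magnifying the cone at a generic boundary point produces, in the limit, a cone described by one matrix inequality and a cone of lower dimension. Homogeneity forces the limit to be isomorphic to the original cone, and induction finishes the proof. We also give a short, independent proof of the explicit form of Chua's theorem for a given $T$-algebra.

**Key words.** homogeneous cones, positive definite cones, rescaling, $T$-algebras

**AMS subject classifications.** 90C25, 52A20

**1. Introduction.** A conic program can be rewritten as a semidefinite program whenever its cone is described by a linear matrix inequality. One large class of cones with such a description is that of the homogeneous cones: the open pointed convex cones in which any point can be moved to any other by a linear automorphism of the cone.

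Write $\mathbb{S}^m$ for the real symmetric matrices of order $m$ and $\mathbb{S}^m_{++}$ for the positive definite ones. Chua [3, Corollary 4.3] proved that every homogeneous cone $K\subset\mathbb{R}^n$ admits an injective linear map $M:\mathbb{R}^n\to\mathbb{S}^m$, with $m\le n$, such that
$$M(K)=\mathbb{S}^m_{++}\cap M(\mathbb{R}^n).$$
Descriptions of this kind go back to Rothaus [12], and it is noted in [3] that the result also follows from a construction of Faybusovich [4]. Later treatments include those of Graczyk and Ishi [6], Ishi [8], and Yamasaki and Nomura [14].

The proofs known to us all begin with an algebraic structure theory, and most of the work lies there. Vinberg [13] finds a triangular group acting simply transitively on $K$, converts it into a left-symmetric algebra, decomposes that algebra, and builds a $T$-algebra from the pieces. Chua then represents the $T$-algebra by linear operators and carries out a Cholesky factorization. Ishi [8] works with the left-symmetric algebra instead.

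Our proof uses none of these steps. The boundary of $K$ satisfies a polynomial equation, so it has a smooth piece. Rescaling at a generic point of this piece leaves only the quadratic term of a Taylor expansion, and that term turns out to be $u^TB(z)^{-1}u$ with $B$ linear. By taking a Schur complement, the inequality $s>u^TB(z)^{-1}u$ becomes a linear matrix inequality. The tools are calculus, elementary convex analysis, and the fact that a closed group of matrices is a Lie group.

Several ingredients are classical. The rescaling method is Benzécri's [1]; see [9, Theorems 2.7 and 2.8]. Proposition 2.2 is a form of his closed orbit theorem, and he rescaled convex domains at points with an osculating ellipsoid and at conic faces. We rescale at points where the Hessian of the boundary has any locally constant rank. The local facts needed there, that the boundary is ruled and that its inverse curvature is affine along the rulings, belong to the theory of developable hypersurfaces; cf. [2, 7, 10]. The recursive description of $K$ that results is essentially that of Rothaus [12]. Our contribution is to combine these ideas into a direct proof, and we prove each of them in the form we need.

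Section 2 records two consequences of homogeneity, section 3 carries out the rescaling, and section 4 proves the main theorem, with $m=n$. When a $T$-algebra is given, Chua's Theorem 4.2 specifies matrices whose order may be smaller than $n$. Section 5, which is independent of the others, proves that statement in full by a connectedness argument.

**2. Homogeneous cones and their limits.** A *regular cone* is a nonempty open convex cone $K\subset\mathbb{R}^n$, $n\ge1$, whose closure $\bar K$ contains no line. It is *homogeneous* if the group $G$ of its linear automorphisms acts transitively on it. Isomorphisms of cones are always linear.

The group $G$ is closed in $GL_n(\mathbb{R})$, so it is a Lie group, with Lie algebra
$$\mathfrak g(K)=\{A:\ \exp(tA)\bar K\subset\bar K\text{ for all }t\in\mathbb{R}\}.$$
For $x\in\mathbb{R}^n$, the map $g\mapsto gx$ on $G$ has constant rank $\dim\mathfrak g(K)x$. Hence the orbit $Gx$ is open if $\mathfrak g(K)x=\mathbb{R}^n$, and has measure zero otherwise. Since $K$ is connected,
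$$K\text{ is homogeneous}\iff \mathfrak g(K)x=\mathbb{R}^n\text{ for all }x\in K.\tag{2.1}$$

PROPOSITION 2.1. *If $K$ is homogeneous, then some nonzero polynomial vanishes on $\partial K$.*

*Proof.* By (2.1), there are $A_1,\dots,A_n\in\mathfrak g(K)$ for which $\det(A_1x,\dots,A_nx)$ is not identically zero. A point where this determinant is nonzero has an open orbit. Such a point cannot lie in $\partial K$, which is invariant and has empty interior. □

For a regular cone $K$ and $e\in K$, define
$$\gamma_{K,e}(x):=\inf\{s\in\mathbb{R}:\ x+se\in K\}.$$
This function is finite, convex, and positively homogeneous, and $x+se\in K$ exactly when $s>\gamma_{K,e}(x)$. Since $\bar K$ contains no line,
$$\|x\|_{K,e}:=\max\{\gamma_{K,e}(x),\gamma_{K,e}(-x)\}$$
is a norm.

We say that sets $K_j$ *converge* to a set $C$ if their indicator functions converge almost everywhere to that of $C$.

PROPOSITION 2.2 (cf. Benzécri [1]). *If cones $K_j$, each isomorphic to a homogeneous cone $K$, converge to a regular cone $C$, then $C$ is isomorphic to $K$.*

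*Proof.* Fix $e\in K$ and a point $c\in C$ that lies in $K_j$ for all large $j$. For these $j$, homogeneity gives invertible linear maps $T_j$ with $T_jK=K_j$ and $T_je=c$. Thus
$$\gamma_{K_j,c}(T_jx)=\gamma_{K,e}(x)\quad\text{for all }x.\tag{2.2}$$
By Fubini's theorem, for almost every $x$ the indicator functions converge at almost every point of the line $x+\mathbb{R}c$. For such $x$ we have $\gamma_{K_j,c}(x)\to\gamma_{C,c}(x)$. Finite convex functions that converge to finite limits on a dense subset of $\mathbb{R}^n$ converge uniformly on compact sets [11, Theorem 10.8]. So $\gamma_{K_j,c}\to\gamma_{C,c}$ uniformly on compact sets.

In particular, for large $j$ and all $x$,
$$\|T_jx\|_{C,c}\le2\|T_jx\|_{K_j,c}=2\|x\|_{K,e}.$$
A subsequence of $(T_j)$ therefore converges to a linear map $T$, and (2.2) gives $\gamma_{C,c}(Tx)=\gamma_{K,e}(x)$. It follows that $\|Tx\|_{C,c}=\|x\|_{K,e}$, so $T$ is invertible, and that $Tx\in C$ if and only if $x\in K$. □

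**3. Algebraic boundaries and bordered matrices.** We write $X\succ0$ when $X$ is positive definite and $X\succeq0$ when it is positive semidefinite. Let $F\subset\mathbb{R}^d$ be a regular cone, and let $B:\mathbb{R}^d\to\mathbb{S}^k$ be a linear map with $B(z)\succ0$ for all $z\in F$. They determine the *bordered cone*
$$C(F,B):=\left\{(s,u,z)\in\mathbb{R}\times\mathbb{R}^k\times F:\ \begin{bmatrix}s&u^T\\u&B(z)\end{bmatrix}\succ0\right\}.$$
For $z\in F$, the matrix inequality is equivalent to $s>u^TB(z)^{-1}u$. We allow $k=0$, in which case it reads $s>0$.

A bordered cone is regular. Indeed, if $\pm(s,u,z)$ both lie in its closure, then $z=0$ and the displayed matrix is zero.

The next proposition does not assume homogeneity.

PROPOSITION 3.1. *Let $K\subset\mathbb{R}^n$, $n\ge2$, be a regular cone on whose boundary some nonzero polynomial vanishes. Then a sequence of cones isomorphic to $K$ converges to a bordered cone.*

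*Proof. Step 1: choosing a boundary point.* Take linear coordinates $(s,y)\in\mathbb{R}\times\mathbb{R}^{n-1}$ with $e=(1,0)\in K$. Then $K=\{s>f(y)\}$, where $f(y):=\gamma_{K,e}(0,y)$, and $\partial K$ is the graph of $f$.

Let $P$ be a nonzero polynomial of least degree that vanishes on this graph. It must involve $s$, so its partial derivative $P_s$ is nonzero and of lower degree. Hence the open set
$$U:=\{y:\ P_s(f(y),y)\ne0\}$$
is nonempty. By the implicit function theorem, the continuous function $f$ is smooth on $U$.

Choose $y_0$ to maximize the rank of $\nabla^2f$ over $U\setminus\{0\}$, and call this rank $k$. The rank then equals $k$ throughout a neighborhood of $y_0$. Replace the coordinate $s$ by $s-\nabla f(y_0)^Ty$, which changes neither $U$ nor $\nabla^2f$. Since $f$ is convex and positively homogeneous, we now have $f\ge0$ and $f(y_0)=0$.

The set $Z:=\{f=0\}$ is a closed convex cone. It contains no line, because $\{0\}\times Z\subset\bar K$. Within $U$ it coincides with $\{\nabla f=0\}$. By the constant rank theorem, $Z$ is therefore a manifold near $y_0$, with tangent space $E:=\ker\nabla^2f(y_0)$ at $y_0$. Convexity gives $Z\subset y_0+E$, and $0\in Z$ gives $y_0+E=E$. As the manifold has the same dimension as $E$, the point $y_0$ is interior to $Z$ in $E$.

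Let $F$ be the interior of $Z$ in $E$. It is a regular cone of dimension $d=n-1-k\ge1$, with closure $Z$. Choose linear coordinates $y=(u,z)\in\mathbb{R}^k\times\mathbb{R}^d$ in which $E=\{u=0\}$, and write $y_0=(0,z_0)$. The open set
$$F_0:=\{z\in F:\ P_s(0,0,z)\ne0\}$$
contains $z_0$. It has full measure in $\bar F$, since the zero set of a nonzero polynomial and the boundary of a convex set are null. For $z\in F_0$, both $f$ and $\nabla f$ vanish at $(0,z)$, so
$$f(u,z)=u^TQ(z)u+O(|u|^3),\qquad Q(z):=\tfrac12f_{uu}(0,z)\succeq0.\tag{3.1}$$
By the definition of $E$, the matrix $Q(z_0)$ is invertible.

*Step 2: the inverse of $Q$ is linear.* Let a prime denote differentiation with respect to $z$ in an arbitrary fixed direction. Near $y_0$, the Hessian of $f$ has the same rank as its invertible block $f_{uu}$, so the Schur complement of that block vanishes. Thus
$$f''=(f_u')^Tf_{uu}^{-1}f_u'.$$
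Taylor expansion in $u$ gives
$$f''=u^TQ''u+O(|u|^3),\qquad f_u'=2Q'u+O(|u|^2),\qquad f_{uu}=2Q+O(|u|).$$
Comparing quadratic terms, we obtain $Q''=2Q'Q^{-1}Q'$, and therefore
$$(Q^{-1})''=Q^{-1}\bigl(2Q'Q^{-1}Q'-Q''\bigr)Q^{-1}=0.$$
So $Q^{-1}$ is affine near $z_0$. The positive homogeneity of $f$ gives $Q(\lambda z)^{-1}=\lambda Q(z)^{-1}$ for $\lambda$ near $1$. Hence $Q^{-1}$ agrees near $z_0$ with a linear map $B:\mathbb{R}^d\to\mathbb{S}^k$.

To extend this identity, differentiate $P(f(u,z),u,z)=0$ twice in $u$ at $u=0$. This yields
$$Q(z)=-\frac{P_{uu}(0,0,z)}{2P_s(0,0,z)}\qquad(z\in F_0).$$
Thus $Q$ is a rational function, and $Q(z)B(z)$ is the identity matrix on all of $F_0$. In particular $B\succ0$ on $F_0$, and $B\succeq0$ on $F$ by continuity. For any $z\in F$ and small $\varepsilon>0$, we then have $B(z)=B(z-\varepsilon z_0)+\varepsilon B(z_0)\succ0$.

*Step 3: rescaling.* For $j=1,2,\dots$, the cone
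$$K_j:=\{(s,u,z):\ (s/j^2,\,u/j,\,z)\in K\}=\{s>j^2f(u/j,z)\}$$
is isomorphic to $K$. If $z\in F_0$, then $j^2f(u/j,z)\to u^TB(z)^{-1}u$ by (3.1). If $z\notin\bar F$, then $f(0,z)>0$, so $j^2f(u/j,z)\to\infty$. The points with $z\in\bar F\setminus F_0$ form a null set, as do those with $z\in F_0$ and $s=u^TB(z)^{-1}u$. Hence $K_j$ converges to $C(F,B)$. □

EXAMPLE 3.2 (second-order cones). *For the cone $\{x_0>\sqrt{|u|^2+z^2}\}\subset\mathbb{R}^n$, take $s=x_0-z$. Then $f(u,z)=\sqrt{|u|^2+z^2}-z$ and $F=(0,\infty)$. For $z>0$ we have $f(u,z)=|u|^2/(2z)+O(|u|^4)$, so $B(z)$ is $2z$ times the identity. The bordered matrix is an arrow matrix of order $n-1$.*

**4. Homogeneous cones and positive definite matrices.** To argue by induction, we need homogeneity to pass from a bordered cone to $F$. This is a special case of the homogeneity of faces, which is proved with $T$-algebras in [5]. Here a direct argument suffices.

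PROPOSITION 4.1. *If a bordered cone $C=C(F,B)$ is homogeneous, then so is $F$.*

*Proof.* Put $p:=(1,0,0)$, $\iota z:=(0,0,z)$, and $\pi(s,u,z):=z$. Since $\alpha p+\iota z\in C$ for all $\alpha>0$ and $z\in F$, we have $p\in\bar C$ and $\iota\bar F\subset\bar C$. Also $\pi\bar C\subset\bar F$.

Let $A\in\mathfrak g(C)$. For every real $t$, the map $\pi\exp(tA)\iota$ sends $\bar F$ into itself, and hence so does
$$\exp(t\,\pi A\iota)=\lim_{N\to\infty}\bigl(\pi\exp(tA/N)\iota\bigr)^N.$$
Thus $\pi A\iota\in\mathfrak g(F)$. Moreover, the curve $\pi\exp(tA)p$ lies in $\bar F$ and vanishes at $t=0$. Dividing by $|t|$ and letting $t\to0$ from each side gives $\pm\pi Ap\in\bar F$, so $\pi Ap=0$.

For every $z\in F$, it follows from (2.1) that
$$\mathfrak g(F)z\supset\{\pi A(p+\iota z):\ A\in\mathfrak g(C)\}=\mathbb{R}^d.$$
By (2.1) again, $F$ is homogeneous. □

The main theorem now follows.

THEOREM 4.2. *For every homogeneous cone $K\subset\mathbb{R}^n$, there is an injective linear map $M:\mathbb{R}^n\to\mathbb{S}^n$ such that $M(K)=\mathbb{S}^n_{++}\cap M(\mathbb{R}^n)$.*

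*Proof.* We use induction on $n$. If $n=1$, then $K$ is an open half-line, and we take $M(x)=\pm x$.

Let $n\ge2$. By Propositions 2.1, 3.1, and 2.2, the cone $K$ is isomorphic to a bordered cone, so we may assume that $K=C(F,B)$. By Proposition 4.1, $F$ is a homogeneous cone, of dimension $d=n-1-k<n$. Let $M_F:\mathbb{R}^d\to\mathbb{S}^d$ be the map given by the induction hypothesis, and set
$$M(s,u,z):=\begin{bmatrix}s&u^T&0\\u&B(z)&0\\0&0&M_F(z)\end{bmatrix}.$$
This map is linear and injective, and the matrix has order $1+k+d=n$. It is positive definite exactly when $(s,u,z)\in C(F,B)$. □

**5. $T$-algebras and positive definite operators.** We turn to the explicit form of the theorem. Only the definition of a $T$-algebra [13, 3] is needed.

A *$T$-algebra* is a finite-dimensional real algebra $\mathcal A=\bigoplus_{i,j=1}^r\mathcal A_{ij}$, not necessarily associative, with a linear involution $^*$ that reverses products, subject to the following conditions.

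1. $\mathcal A_{ij}\mathcal A_{jk}\subset\mathcal A_{ik}$, $\ \mathcal A_{ij}\mathcal A_{lk}=\{0\}$ for $j\ne l$, and $\mathcal A_{ij}^*=\mathcal A_{ji}$.
2. $\mathcal A_{ii}=\mathbb{R}e_i$ with $e_i=e_i^*\neq0$, and $e_ia=ae_j=a$ for $a\in\mathcal A_{ij}$. We regard the diagonal components $a_{ii}$ as real numbers and write $\operatorname{tr}a$ for their sum.
3. $\operatorname{tr}ab=\operatorname{tr}ba$, $\ \operatorname{tr}a(bc)=\operatorname{tr}(ab)c$, and $\langle a,b\rangle:=\operatorname{tr}a^*b$ is an inner product.
4. $t(uw)=(tu)w$ and $t(uu^*)=(tu)u^*$ for all $t,u,w\in\mathcal T:=\bigoplus_{i\le j}\mathcal A_{ij}$.

The subspaces $\mathcal A_{ij}$ are then mutually orthogonal. The cone of $\mathcal A$ is
$$K(\mathcal A):=\{tt^*:\ t\in\mathcal T,\ t_{jj}>0\text{ for all }j\}\subset\mathcal H:=\{a:\ a=a^*\}.$$

For $I\subset\{1,\dots,r\}$, put
$$\mathcal V_j:=\bigoplus_{i\in I,\ i\le j}\mathcal A_{ji},\qquad\mathcal V:=\bigoplus_{j=1}^r\mathcal V_j.$$
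For $a\in\mathcal A$ and $v\in\mathcal V$, let $L_av$ be the orthogonal projection of $av$ onto $\mathcal V$. This is the operator $L^I_a$ of [3], and condition $(*)$ of [3] says that every $\mathcal V_j$ is nonzero.

Condition 3 gives $L_a^*=L_{a^*}$. For $t\in\mathcal T$ and $v\in\mathcal V$, applying the involution to $v^*(tt^*)=(v^*t)t^*$ gives $(tt^*)v=t(t^*v)$. Hence
$$\langle v,L_{tt^*}v\rangle=\|t^*v\|^2.\tag{5.1}$$
These identities and the injectivity argument below are condensed from [3], and the use of the trace to bound $t$ is standard (see, e.g., [5]). The difference from [3] is that connectedness replaces the inductive Cholesky factorization.

THEOREM 5.1. *Suppose that every $\mathcal V_j$ is nonzero. Then $a\mapsto L_a$ is injective on $\mathcal A$, and $K(\mathcal A)$ consists of exactly those $a\in\mathcal A$ for which $L_a$ is self-adjoint and positive definite.*

*Proof.* Suppose that $L_a=0$. Given $k\ge j$, put $t:=(a_{kj})^*$ and choose $0\ne v\in\mathcal V_j$. Then $t^*v=0$, since it is the $\mathcal V_k$-component of $L_av$. As $tt^*=\|t\|^2e_j$, (5.1) gives $t=0$. The same argument applies to $a^*$, so $a=0$. Thus $L$ is injective, and $L_a$ is self-adjoint exactly when $a\in\mathcal H$.

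It remains to show that $K(\mathcal A)$ equals the convex set $\Omega:=\{a\in\mathcal H:\ L_a\succ0\}$. For $t\in\mathcal T$, the map $v\mapsto t^*v$ on $\mathcal V$ is block triangular, and its diagonal block on $\mathcal V_j$ is the scalar $t_{jj}$. By (5.1), $tt^*\in\Omega$ if and only if every $t_{jj}$ is nonzero. Therefore
$$K(\mathcal A)=\Omega\cap\{tt^*:\ t\in\mathcal T,\ t_{jj}\ge0\text{ for all }j\}.$$
The last set is closed, because $\|t\|^2=\operatorname{tr}tt^*$ keeps $t$ bounded when $tt^*$ is bounded. So $K(\mathcal A)$ is a nonempty, relatively closed subset of $\Omega$.

It is also open. At a point $t$ with positive diagonal, the map $t\mapsto tt^*$ from $\mathcal T$ to $\mathcal H$ has derivative $u\mapsto ut^*+tu^*$. Suppose that $u\ne0$ lies in its kernel, and let $j$ index the last nonzero column of $u$. Taking $(i,j)$-components gives
$$t_{jj}u_{ij}+u_{jj}t_{ij}=0\qquad(i\le j).$$
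The case $i=j$ forces $u_{jj}=0$, and then the whole column vanishes, a contradiction. Since $\dim\mathcal T=\dim\mathcal H$, the inverse function theorem shows that $K(\mathcal A)$ is open in $\mathcal H$.

As $\Omega$ is connected, $K(\mathcal A)=\Omega$. □
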